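# Influence Minimization With Few Traces: Tight Bounds Under ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that wants to contain a group of users can remove a few links, chosen from a log of past actions. Medya, Silva and Singh formalized this task in the credit distribution model. They showed that a greedy choice of $k$ edges achieves a $1-1/\mathrm e$ fraction of the best possible reduction in influence. The standard proof that this ratio is optimal needs an unbounded number of actions. We ask how far it can be improved when the number $m$ of actions is fixed, the running time may be $f(k)$ times a polynomial, and $\beta k$ edges may be removed.

Assuming the randomized Exponential Time Hypothesis (ETH), we prove that for $m\ge2$ the greedy ratio $1-\mathrm e^{-\beta}$ is optimal for every $\beta\le m-1$. In particular, two actions already rule out $1-1/\mathrm e+\varepsilon$ with $k$ removals, even with one target user, uniform credits and traces of treewidth two. With $mk$ removals, ratio $1-\varepsilon$ is achievable. For $m-1<\beta<m$, the threshold is exactly $1-(m-\beta)\mathrm e^{-(m-1)}$, provided that removals and reduction are measured in expectation.

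## 1 Introduction

Removing a few links is one of the mildest ways to slow the spread of misinformation in a social network. Medya, Silva and Singh [15] proposed choosing these links from recorded propagation traces, with influence measured by the credit distribution model [7]. The reduction in influence is monotone and submodular, so their greedy algorithm has ratio $1-1/\mathrm e$.

For arbitrary logs this ratio cannot be improved. One can encode maximum coverage with one action per element and apply Feige's theorem [6]. However, that argument takes all of its difficulty from the number of actions. An administrator may care about only a few rumors. The budget is also typically small, so the administrator may accept a running time that grows quickly with it, or remove some extra edges. This leads to our question: *how many traces does it take before none of these allowances gives an advantage over the greedy algorithm?*

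With no extra edges, the answer is two. The coverage reduction does not directly fit into so few traces. Credit moves through a trace like a Markov chain, so paths that meet at an edge forget which element they represent. We instead give each trace one side of a constraint system. This is not yet enough, because a solution can be perfect for one trace and still do as well as a random solution on the other. We therefore nest the construction inside itself. We then show that every solution has a level at which each of its large pieces is worth no more than if it served a single trace.

Our contributions are as follows. Time is *fixed-parameter tractable* (FPT) if it is $f(k)N^{O(1)}$, where $k$ is the budget, $N$ is the input size and $f$ is computable.

- We prove, under randomized ETH, that no FPT algorithm beats $1-1/\mathrm e$ by a constant on logs with two actions. For deterministic polynomial time, $\mathrm P\ne\mathrm{NP}$ suffices.
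- We extend the bound to every fixed number $m\ge2$ of actions and every budget factor $\beta$. The greedy algorithm stays optimal up to $\beta=m-1$.
- We match the bound with FPT algorithms. They are deterministic unless $m-1<\beta<m$, where they meet the budget and the ratio in expectation.

## 2 Influence Limitation

We recall the model and then state the problem and the results.

### 2.1 Credit Distribution Model

Let $G=(V,E)$ be a directed graph. A log records when each user performed each action in a set $\mathscr A$, and $\mathscr A_u$ is the set of actions performed by $u$. The *trace* $G(a)$ of action $a$ consists of the users who performed $a$ and the edges $(u,v)\in E$ such that $u$ did so before $v$. It is acyclic. Each of its edges has a rational direct credit $\gamma_{(u,v)}(a)\ge0$. Credits are *uniform* if this is the reciprocal of the in-degree of $v$ in $G(a)$.

For a target set $X$, put $\Gamma_{X,v}(a)=1$ if $v\in X$. Otherwise put $\Gamma_{X,v}(a)=\sum_u\Gamma_{X,u}(a)\gamma_{(u,v)}(a)$, summed over the in-neighbors of $v$ in $G(a)$. The influence of $X$ is

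$$\sigma(G,X)=\sum_{a\in\mathscr A}\ \sum_{v\in G(a)}\frac{\Gamma_{X,v}(a)}{|\mathscr A_v|}.$$

As in [15], removing edges leaves the direct credits of all other edges unchanged. The reduction achieved by $B\subseteq E$ is $\Delta(B)=\sigma(G,X)-\sigma(G-B,X)$.

An *$a$-path* is a path in $G(a)$ that starts in $X$ and contains no other node of $X$. If it ends at $v$, its weight is the product of its credits divided by $|\mathscr A_v|$. Expanding the recurrence gives $\Delta=\sum_a\Delta_a$, where $\Delta_a(B)$ is the total weight of the $a$-paths that meet $B$.

### 2.2 Problem Definitions

**Problem 1 (Budgeted Influence Limitation, BIL [15]).** Given $G$, a log with credits, a target set $X$, candidate edges $C\subseteq E$ and a positive integer $k<|C|$, find $k$ edges of $C$ that maximize $\Delta$.

We write $\mathrm{OPT}$ for the optimum and $m=|\mathscr A|$.

**Definition 1.** An algorithm is a *$(\beta,\rho)$-approximation* if it returns $B\subseteq C$ with $|B|\le\lceil\beta k\rceil$ and $\Delta(B)\ge\rho\cdot\mathrm{OPT}$. A randomized algorithm is one *in expectation* if these bounds hold for $\mathbf E|B|$ and $\mathbf E\Delta(B)$.

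The threshold is given by

$$\rho_m(\beta)=\begin{cases}1-\mathrm e^{-\beta}&0\le\beta\le m-1,\\ 1-(m-\beta)\,\mathrm e^{-(m-1)}&m-1\le\beta\le m,\\ 1&\beta\ge m.\end{cases}$$

This function is nondecreasing, concave and $1$-Lipschitz. Throughout, ETH is the assumption that, for some $s>0$, no bounded-error algorithm decides $n$-variable 3SAT in time $O(2^{sn})$.

**Theorem 1.** *Fix $m\ge2$, $\beta>0$ and $\varepsilon>0$, and assume ETH. There is $\kappa>0$ such that, for every computable $f$, BIL with $m$ actions has no $(\beta,\rho_m(\beta)+\varepsilon)$-approximation running in time $f(k)N^{O(k^\kappa)}$, even in expectation. This holds when $|X|=1$, $C=E$, credits are uniform and every trace has treewidth at most two. To exclude deterministic polynomial-time algorithms, $\mathrm P\neq\mathrm{NP}$ suffices.*

**Theorem 2.** *Fix $m\ge1$, a rational $\beta>0$ and $\varepsilon>0$. BIL with $m$ actions has an FPT algorithm that is a $(\beta,\rho_m(\beta)-\varepsilon)$-approximation in expectation. It is deterministic unless $m-1<\beta<m$.*

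Problem 1 itself is the case $\beta=1$. Here $\rho_1(1)=1$, while $\rho_m(1)=1-1/\mathrm e$ for every $m\ge2$.

## 3 Hardness With Few Traces

### 3.1 Constraint Systems

A 2-CSP consists of variables over a finite alphabet and constraints on pairs of distinct variables. Its value is the largest fraction of constraints satisfied by one assignment. We use the following known result.

**Fact 1.** *For every $\nu>0$, it is NP-hard to distinguish 2-CSPs of value $1$ from those of value at most $\nu$ [1, 19]. Under ETH there is $\kappa_0>0$ such that, for every computable $f$, this cannot be done in time $f(K_0)n^{O(K_0^{\kappa_0})}$, where $K_0$ is the number of constraints and $n$ is the input size.*

The second statement is due to Guruswami et al. [8], using Rao's parallel repetition theorem [18]. Bafna et al. [3] give a sharper exponent. These results are proved by reductions, so our form of ETH makes them apply to bounded-error algorithms.

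We need a version with one side per action.

**Definition 2.** An *$m$-partite system* has disjoint variable sets $U_1,\dots,U_m$, an alphabet $\Lambda$ and $K$ constraints. Constraint $h$ has one variable $h_j\in U_j$ for each $j$, and a set $R_h\subseteq\Lambda^m$ of allowed tuples.

- The system is *satisfiable* if some labeling $\lambda$ has $(\lambda(h_1),\dots,\lambda(h_m))\in R_h$ for all $h$.
- A labeling $\lambda$ *doubly matches* $h$ if some $r\in R_h$ has $r_j=\lambda(h_j)$ for at least two indices $j$.
- The system is *$\nu$-sound* if every labeling doubly matches at most $\nu K$ constraints.

**Lemma 1.** *For fixed $m\ge2$, a 2-CSP with $K_0$ constraints can be converted in polynomial time into an $m$-partite system with $K=K_0^{\binom m2}$ constraints. Value $1$ gives a satisfiable system. Value at most $\nu$ gives a $2m^2\nu$-sound system.*

*Proof.* See the Appendix. ∎

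We write $h\ni u$ if $u$ is a variable of $h$, and $d_u$ for the number of such constraints. We discard unused variables. Note that $\sum_{u\in U_j}d_u=K$ for every $j$. By duplicating the constraints of the 2-CSP, we may assume $K\ge2$.

### 3.2 Construction

Fix an $m$-partite system and a number $\delta\le1/2$ whose reciprocal is an integer. Set

$$L=2\delta^{-3},\qquad k=K^L,\qquad Q=mk/\delta.$$

In particular, $1/k\le\delta$.

A *network* is an acyclic graph with one source and one sink. Its *walk* starts at the sink and repeatedly follows a uniformly random incoming edge backwards until it reaches the source. A *link* from one node to another consists of $Q$ paths of length two with new middle nodes. We combine networks in two ways, each time adding a new source and a new sink.

- **Series.** Join the new source, the given networks and the new sink in a chain by links. For an empty list, this is a single link. The walk passes through all the given networks.
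- **Parallel.** Link the new source to each given network. Join the sink of the $i$-th network to the new sink by $n_i$ links, where $n_i$ is its multiplicity (one by default). The walk passes through exactly one network, chosen with probability proportional to $n_i$.

**Example 1.** Put several blocks in series, each consisting of $d$ edges in parallel. Removing the $d$ edges of one block stops every walk. Removing one edge from each of $d$ blocks stops a fraction $1-(1-1/d)^d$. In the construction, blocks correspond to the labels of a variable, so agreeing on a label is rewarded.

A *letter* is a pair $(h,r)$ with $r\in R_h$. Let $D$ be the set of letters. For a constraint $h$ and a label $\alpha$, let

$$D_j(h,\alpha)=\{(h,r):r\in R_h,\ r_j=\alpha\}.$$

For each word $w\in D^L$, create a *principal edge* $e_w$ with two new endpoints. For each $j\in[m]$, let $H_j(w)$ be the network consisting of this edge. For a shorter word $w$, define

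$$H_j(w)=\mathop{\mathrm{Parallel}}_{u\in U_j}\ \ \mathop{\mathrm{Series}}_{\alpha\in\Lambda}\ \ \mathop{\mathrm{Parallel}}_{h\ni u}\ \ \mathop{\mathrm{Series}}_{z\in D_j(h,\alpha)}H_j(wz).\tag{1}$$

In the outer operation, $u$ has multiplicity $d_u$. Each series is taken in an arbitrary order.

The letter $z=(h,r)$ occurs exactly once in (1), namely at $u=h_j$ and $\alpha=r_j$. The walk chooses this $u$ with probability $d_u/K$, and then chooses $h$ in block $\alpha$ with probability $1/d_u$. This gives the following.

**Observation 1.** *For every letter $z$, the walk of $H_j(w)$ enters $H_j(wz)$ with probability $1/K$.*

Let $H_j=H_j(\varnothing)$, where $\varnothing$ is the empty word. These $m$ networks share only the principal edges and their endpoints. Identify their sources into one node $x$, and let $n_0$ be the number of nodes in their union. Choose an integer $M\ge n_0/\delta$. For each $j$, add $M$ new *audience* nodes, each with one incoming edge from the sink of $H_j$.

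This is the social graph $G$. Set $X=\{x\}$ and $C=E$. Action $a_j$ is performed by the nodes of $H_j$ and its audience, in a topological order. Credits are uniform.

Every nonprincipal edge has an endpoint that performs only one action. Hence $G(a_j)$ is exactly $H_j$ together with its audience. This is a series-parallel graph with pendant leaves, so its treewidth is at most two. The recurrence for $\Gamma$ gives a second observation.

**Observation 2.** *After $B$ is removed, the credit of $X$ at the sink of $H_j$ equals the probability that the walk of $H_j$ avoids $B$.*

**Lemma 2.** *If the system is satisfiable, some set $B^*$ of $k$ principal edges meets every walk of every $H_j$. Consequently $\Delta(B^*)\ge mM$ and $\sigma(G-B^*,X)\le n_0$.*

*Proof.* Let $\lambda$ satisfy the system, and let $D^*$ consist of the $K$ letters $(h,(\lambda(h_1),\dots,\lambda(h_m)))$. Put $B^*=\{e_w:w\in(D^*)^L\}$.

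The walk of $H_j(w)$ chooses a variable $u$. In block $\lambda(u)$ it chooses a constraint $h\ni u$. The letter $z\in D^*$ belonging to $h$ lies in $D_j(h,\lambda(u))$, so the walk enters $H_j(wz)$. By induction, the walk of $H_j$ meets $B^*$.

Each audience node therefore goes from credit $1$ to credit $0$. Every other node contributes at most $1$ to $\sigma$. ∎

### 3.3 Overlap at One Level

In this subsection and the next, the system is $\delta^2$-sound. Fix a set $B$ of principal edges. For a word $w$ of length $l$, define

$$t(w)=K^{l-L}\cdot|\{e_{w'}\in B:\ w\text{ is a prefix of }w'\}|,$$

$$c_j(w)=\Pr[\text{the walk of }H_j(w)\text{ meets }B].$$

Thus $t(w)$ is the normalized budget spent inside $w$. For $l=L$ we have $c_j(w)=t(w)$. For $l<L$ we have $t(w)=\frac1K\sum_{z\in D}t(wz)$, and we define the *overlaps*

$$\ell_j(w)=\frac1K\sum_{z\in D}c_j(wz)-c_j(w),\qquad \ell(w)=\sum_{j=1}^m\ell_j(w).$$

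By Observation 1 and the union bound, $\ell_j(w)\ge0$. Induction then gives $c_j(w)\le t(w)$ for every word.

So far, $\sum_jc_j(w)$ could be as large as $m\,t(w)$. We show that it cannot be much larger than $t(w)$ unless the overlap is large. The proof uses an elementary inequality.

**Lemma 3.** *Let $y_1,\dots,y_p\in[0,1]$ and $P=1-\prod_i(1-y_i)$. Then*

$$P\le\max_iy_i+\sqrt{2\Big(\sum_iy_i-P\Big)}.$$

*Proof.* See the Appendix. ∎

**Lemma 4.** *Every word $w$ of length less than $L$ satisfies*

$$\sum_{j=1}^mc_j(w)\le t(w)+m\delta^2+\sqrt{2m\,\ell(w)}.$$

*Proof.* Let $b_j(h,\alpha)$ be the probability that the walk of the innermost series in (1) meets $B$. Then

$$b_j(h,\alpha)\le\sum_{z\in D_j(h,\alpha)}c_j(wz)\le\sum_{z\in D_j(h,\alpha)}t(wz).\tag{2}$$

For $u\in U_j$, put

$$y_{u,\alpha}=\frac1{d_u}\sum_{h\ni u}b_j(h,\alpha),\qquad P_u=1-\prod_{\alpha\in\Lambda}(1-y_{u,\alpha}).$$

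By (1), $c_j(w)=\sum_{u\in U_j}\frac{d_u}KP_u$. For fixed $j$, the sets $D_j(h,\alpha)$ partition $D$. The first inequality in (2) therefore gives

$$\sum_{u\in U_j}\frac{d_u}K\Big(\sum_\alpha y_{u,\alpha}-P_u\Big)\le\ell_j(w).$$

For every variable $u$, let $\lambda(u)$ be a label maximizing $y_{u,\alpha}$. Apply Lemma 3 to each $u\in U_j$ and use the concavity of the square root:

$$c_j(w)\le\frac1K\sum_hb_j(h,\lambda(h_j))+\sqrt{2\ell_j(w)}.\tag{3}$$

Suppose that $\lambda$ does not doubly match $h$. Then the $m$ sets $D_j(h,\lambda(h_j))$ are pairwise disjoint, so (2) gives

$$\sum_jb_j(h,\lambda(h_j))\le\sum_{r\in R_h}t\big(w(h,r)\big).$$

For each of the at most $\delta^2K$ doubly matched constraints, the left side is at most $m$. Now sum (3) over $j$. The first terms total at most $t(w)+m\delta^2$. The square roots total at most $\sqrt{2m\ell(w)}$ by Cauchy–Schwarz. ∎

### 3.4 Choosing a Level

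The overlaps telescope across levels, so some level has little overlap. At that level, Lemma 4 controls the words that receive a large budget. The other words are intercepted independently and with small probabilities.

**Lemma 5.** *If $B$ consists of principal edges and $t=|B|/k\le m$, then*

$$\frac1m\sum_{j=1}^mc_j(\varnothing)\le\rho_m(t)+3m^2\delta.$$

*Proof.* Put $A_l=K^{-l}\sum_{w\in D^l}\sum_jc_j(w)$. Then $A_0\ge0$, $A_L=mt\le m^2$, and $A_{l+1}-A_l=K^{-l}\sum_{w\in D^l}\ell(w)$. Hence we can fix $l<L$ with

$$K^{-l}\sum_{w\in D^l}\ell(w)\le\frac{m^2}L=\frac{m^2\delta^3}2.\tag{4}$$

Call $w\in D^l$ *heavy* if $t(w)>\delta$, and let $\mathcal H$ be the set of heavy words. Since $K^{-l}\sum_{w\in D^l}t(w)=t$, we have $K^{-l}|\mathcal H|\le m/\delta$. Put $t_{\mathcal H}=K^{-l}\sum_{w\in\mathcal H}t(w)$. Lemma 4, Cauchy–Schwarz and (4) give

$$K^{-l}\sum_{w\in\mathcal H}\sum_jc_j(w)\le t_{\mathcal H}+\frac m\delta\cdot m\delta^2+\sqrt{2m\cdot\frac m\delta\cdot\frac{m^2\delta^3}2}=t_{\mathcal H}+2m^2\delta.\tag{5}$$

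Let $W_j$ be the random set of words $w\in D^l$ such that the walk of $H_j$ enters $H_j(w)$. By Observation 1, each word belongs to $W_j$ with probability $K^{-l}$. The walk always enters $H_j(w)$ at its sink and leaves at its source. Its choices inside these networks are thus independent of each other and of $W_j$, and

$$1-c_j(\varnothing)=\mathbf E\prod_{w\in W_j}(1-c_j(w)).$$

Define

$$p_j=\sum_{w\in W_j\cap\mathcal H}c_j(w),\qquad s_j=(1+2\delta)\sum_{w\in W_j\setminus\mathcal H}t(w).$$

The heavy factors have product at least $\max\{1-p_j,0\}$. For the other factors, use $c_j(w)\le t(w)\le\delta$ and the inequality $1-y\ge\mathrm e^{-(1+2\delta)y}$, valid for $0\le y\le\delta\le1/2$. Their product is at least $\mathrm e^{-s_j}$.

Let $\tau=\min\{t,m-1\}$. We claim that, for all $p,s\ge0$,

$$\max\{1-p,0\}\,\mathrm e^{-s}\ \ge\ \mathrm e^{-\tau}\big((1+\tau)(1-p)-s\big)\ \ge\ \mathrm e^{-\tau}(1+\tau-mp-s).\tag{6}$$

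For $p\le1$, the first inequality follows by multiplying the tangent bound $\mathrm e^{-s}\ge\mathrm e^{-\tau}(1+\tau-s)$ by $1-p$. For $p>1$, the middle expression is negative. The second inequality holds because $1+\tau\le m$.

By (5), $\sum_j\mathbf Ep_j\le t_{\mathcal H}+2m^2\delta$. Also, $\mathbf Es_j=(1+2\delta)(t-t_{\mathcal H})$ for each $j$. Taking expectations in (6) and averaging over $j$ yields

$$\begin{aligned}1-\frac1m\sum_jc_j(\varnothing)&\ge\mathrm e^{-\tau}\big(1+\tau-t_{\mathcal H}-2m^2\delta-(1+2\delta)(t-t_{\mathcal H})\big)\\&\ge\mathrm e^{-\tau}(1+\tau-t)-2m^2\delta-2m\delta.\end{aligned}$$

Finally, $\mathrm e^{-\tau}(1+\tau-t)=1-\rho_m(t)$ and $2m\le m^2$. ∎

We now allow the removal of nonprincipal edges.

**Lemma 6.** *If the system is $\delta^2$-sound, every $B\subseteq E$ satisfies*

$$\frac{\Delta(B)}{mM}\le\rho_m(|B|/k)+4m^2\delta.$$

*Proof.* If $|B|>mk$, the claim follows from $\Delta(B)\le mM+n_0$.

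Otherwise, define $c_j(\varnothing)$ using only the principal edges of $B$. A walk uses any given link edge with probability at most $1/Q$. The walk of $H_j$ therefore meets $B$ with probability at most $c_j(\varnothing)+mk/Q=c_j(\varnothing)+\delta$.

Each removed audience edge contributes at most $1$ more to $\Delta(B)$, and so does each of the $n_0$ nodes outside the audiences. By Observation 2,

$$\Delta(B)\le M\sum_j\big(c_j(\varnothing)+\delta\big)+mk+n_0.$$

Since $mk\le Q\le n_0\le\delta M$, we get $\Delta(B)/(mM)\le\frac1m\sum_jc_j(\varnothing)+2\delta$. Lemma 5 and the monotonicity of $\rho_m$ finish the proof. ∎

### 3.5 Proof of Theorem 1

We may assume $\varepsilon\le1$. Set $\delta=1/\lceil16m^2/\varepsilon\rceil$ and take a 2-CSP from Fact 1 with $\nu=\delta^2/(2m^2)$. Apply Lemma 1 and then the construction, with $M=n_0/\delta$. As $m$ and $L$ are constants, this takes polynomial time. The budget is $k=K_0^{L\binom m2}$.

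Run the supposed approximation algorithm. For its output $B$, put

$$Z=\frac{\Delta(B)}{mM}-\rho_m(|B|/k).$$

If the 2-CSP has value at most $\nu$, Lemma 6 gives $Z\le\varepsilon/4$ for every output.

If it has value $1$, Lemma 2 gives $\mathrm{OPT}\ge mM$. The function $\rho_m$ is concave, nondecreasing and $1$-Lipschitz, so

$$\mathbf EZ\ge\rho_m(\beta)+\varepsilon-\rho_m(\beta+1/k)\ge\varepsilon-\delta\ge3\varepsilon/4.$$

Since $Z\le2$, it follows that $Z\ge\varepsilon/2$ with probability at least $\varepsilon/8$.

We can evaluate $Z$ to any constant precision in polynomial time. Thus $O(1/\varepsilon)$ runs distinguish the two cases with bounded error, and one run suffices for a deterministic algorithm. With $\kappa=\kappa_0/\big(L\binom m2\big)$, this contradicts the second part of Fact 1. The polynomial-time statement follows from the first part. ∎

### 3.6 Generalizations

The same instances give bounds for two variants considered in [15]: per-node limits combined with a budget, and minimization of the remaining influence.

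**Corollary 1.** *Assume ETH, and fix $m\ge2$ and $\varepsilon\in(0,1)$. On logs with $m$ actions, no deterministic FPT algorithm achieves either of the following.*

1. *Ratio $1-1/\mathrm e+\varepsilon$ when solutions may remove $k$ edges in total and at most $b$ edges entering each node, for any fixed $b\ge1$.*
2. *Remaining influence within a factor $|V|^{1-\varepsilon}$ of the minimum for $k$ removals, using $\lceil\beta k\rceil$ removals, for any fixed $\beta<m$.*

*Proof.* For the first claim, the edges of $B^*$ have no common endpoints. So $B^*$ remains feasible, and the proof of Theorem 1 is unchanged.

For the second, put $\zeta=(1-\rho_m(\beta))/2>0$. Choose $\delta\le\zeta/(5m^2)$ and $M=n_0^{\lceil2/\varepsilon\rceil}/\delta$. In the satisfiable case, Lemma 2 shows that the algorithm leaves influence at most $n_0|V|^{1-\varepsilon}=o(M)$. In the sound case, Lemma 6 shows that every set of at most $\lceil\beta k\rceil$ edges leaves at least $\zeta mM$. This contradicts Fact 1. ∎

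The constraint in the first claim is a matroid, so continuous greedy [4] matches the bound. We make no claim about per-node limits without a total budget.

## 4 Matching Algorithms

The greedy algorithm matches Theorem 1 up to $\beta=m-1$. To go further, we optimize each trace separately. The method works for any set of traces with a common topological order.

**Lemma 7.** *Let $A$ be a set of at most $m$ actions whose traces have an acyclic union, and let $F=\sum_{a\in A}\Delta_a$. For $\varepsilon\in(0,1)$, a deterministic algorithm finds $k$ candidate edges that maximize $F$ up to a factor $1-\varepsilon$, in time $2^{\mathrm{poly}(k,m,1/\varepsilon)}N^{O(1)}$.*

Order the candidates as $e_1,\dots,e_n$ by the topological position of their tails. They then appear in increasing order along every $a$-path with $a\in A$. Let $\theta=\max_iF(\{e_i\})$, which is at most the optimum. We may assume $\theta>0$.

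Medya et al. call an edge *dominated* if every path to it passes through another given edge. We use an approximate version, with a set of dominating edges, to prune partial solutions.

**Lemma 8.** *Let $\mathcal S$ be a family of subsets of $\{e_1,\dots,e_i\}$, each of size at most $k$. In time $T\cdot(|\mathcal S|+N)^{O(1)}$, where $T=2^{\mathrm{poly}(k,m,1/\varepsilon)}$, one can find $\mathcal S'\subseteq\mathcal S$ of size at most $T$ with the following property. For every $S\in\mathcal S$ and every $Y\subseteq\{e_{i+1},\dots,e_n\}$ with $|Y|\le k$, some $S'\in\mathcal S'$ satisfies*

$$F(S'\cup Y)\ge F(S\cup Y)-\varepsilon\theta/k.$$

*Proof.* See the Appendix. ∎

*Proof of Lemma 7.* Put $\mathcal F_{0,0}=\{\emptyset\}$, and let all other families with a zero index be empty. For $s=1,\dots,k$ and $i=1,\dots,n$, obtain $\mathcal F_{s,i}$ by applying Lemma 8 to

$$\{S\cup\{e_i\}:\ S\in\mathcal F_{s-1,i'}\text{ for some }i'<i\}.$$

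Return the best set in $\bigcup_i\mathcal F_{k,i}$. There are $kn$ applications, each to at most $nT$ sets.

Let $e_{i_1},\dots,e_{i_k}$ be an optimal solution in increasing order. By induction on $s$ and Lemma 8, some $S\in\mathcal F_{s,i_s}$ makes $F(S\cup\{e_{i_{s+1}},\dots,e_{i_k}\})$ at least the optimum minus $s\varepsilon\theta/k$. Taking $s=k$ proves the lemma. ∎

*Proof of Theorem 2.* We may assume $\varepsilon<1$. Running the greedy algorithm for $\lceil\beta k\rceil$ steps, or until $C$ is exhausted, gives ratio $1-\mathrm e^{-\beta}$ [17]. This handles $\beta\le m-1$.

For $\beta\ge m$, apply Lemma 7 to each single action $a$ to obtain a set $B_a$. The union of these sets has at most $mk$ edges. If $B^*$ is optimal for $\Delta$, then

$$\Delta\Big(\bigcup_aB_a\Big)\ge\sum_a\Delta_a(B_a)\ge(1-\varepsilon)\sum_a\Delta_a(B^*)=(1-\varepsilon)\mathrm{OPT}.$$

For $m-1<\beta<m$, return this union with probability $\beta-m+1$. Otherwise run $(m-1)k$ greedy steps. The expected size is at most $\beta k$, and the expected ratio is at least

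$$(\beta-m+1)(1-\varepsilon)+(m-\beta)\big(1-\mathrm e^{-(m-1)}\big)\ge\rho_m(\beta)-\varepsilon.\qquad∎$$

If $G$ itself is acyclic, Lemma 7 gives ratio $1-\varepsilon$ in FPT time with only $k$ removals, for every fixed $m$. The conflicting orders of the traces in Section 3 are therefore essential to the FPT lower bound.

## 5 Previous Work

**Limiting propagation.** Goyal et al. [7] introduced the credit distribution model. Khalil et al. [12] studied edge deletion under linear thresholds, and Medya et al. [15] introduced BIL. The latter also state that $1-1/\mathrm e$ is optimal, by appeal to a curvature bound of Vondrák [21]. That bound concerns functions given by a value oracle and does not by itself apply to explicit logs. Theorem 1 proves their statement for BIL with two actions and extends it to FPT time.

**A bounded number of random walks.** The closest earlier lower bounds that we know give NP-hardness or a small constant gap. Linear threshold influence maximization is APX-hard on undirected graphs [20] and, by recent work of Liu and Tao [13], on acyclic graphs. Gutfraind et al. [10] studied the interception of Markovian evaders, and Gutfraind and Ahmadizadeh [9] proved NP-hardness for two evaders. The walks of $H_1$ and $H_2$ are such evaders, so our construction also gives the $1-1/\mathrm e$ barrier for intercepting two evaders on edges.

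**Maximum coverage.** Feige's bound [6] was extended to FPT time under Gap-ETH [5, 14] and under ETH [8]. Encoding those instances element by element takes an unbounded number of actions. Set systems of bounded VC-dimension admit an FPT approximation scheme [2]. This does not cover Lemma 7, because the paths of a single trace can form a system of unbounded VC-dimension.

**Techniques.** A series of parallel blocks represents Feige's partition system, and Definition 2 follows his notion of weak acceptance for several provers [6]. Recursive composition of a constraint system appears in the work of Halperin and Krauthgamer on group Steiner trees [11]. The search tree in Lemma 8 adapts Monien's construction of representative families [16]. The main new step is the overlap analysis in Lemmas 4 and 5, which removes the advantage of favoring one trace.

## 6 Conclusions

Under ETH, two traces of treewidth two suffice to make the greedy ratio for influence limitation optimal among FPT algorithms. With $m\ge2$ traces, the greedy ratio remains optimal up to $(m-1)k$ removals, while $mk$ removals recover almost the whole optimum. Between these budgets we determined the threshold in expectation. Whether it can be attained there with a worst-case budget remains open.

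## Appendix

### A.1 Proof of Lemma 1

Let $\Sigma$ be the alphabet of the 2-CSP. A new constraint $h$ is a tuple $(\psi_{ij})_{1\le i<j\le m}$ of original constraints. Give the first variable of $\psi_{ij}$ to side $i$ and its second variable to side $j$.

The new variable $h_j$ is the list of the $m-1$ variables given to side $j$, tagged with $j$. A label in $\Lambda=\Sigma^{m-1}$ assigns a value to each position of the list. A tuple of labels belongs to $R_h$ if, for every $i<j$, the two positions belonging to $\psi_{ij}$ satisfy $\psi_{ij}$. A satisfying assignment of the 2-CSP, applied to every position, satisfies the system.

Now suppose that the value is at most $\nu$. Fix a labeling $\lambda$, a pair $i<j$, and all entries of $h$ except $\psi_{ij}$. Then $h_i$ depends only on the first variable $u$ of $\psi_{ij}$, and $h_j$ only on its second variable $v$. Reading the relevant positions of $\lambda(h_i)$ and $\lambda(h_j)$ defines two assignments $\lambda'$ and $\lambda''$ of the 2-CSP, extended arbitrarily where undefined. If an allowed tuple agrees with $\lambda$ at both $i$ and $j$, then $(\lambda'(u),\lambda''(v))$ satisfies $\psi_{ij}$.

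This happens for at most a $4\nu$ fraction of the choices of $\psi_{ij}$. To see this, give each variable its value under $\lambda'$ or $\lambda''$, uniformly and independently. Every such constraint is then satisfied with probability at least $1/4$.

A union bound over the pairs $i<j$ shows that $\lambda$ doubly matches at most a $4\binom m2\nu\le2m^2\nu$ fraction of the constraints. ∎

### A.2 Proof of Lemma 3

Order the numbers so that $y_1$ is largest, and put $P_i=1-\prod_{s\le i}(1-y_s)$. Then $P_1=y_1$ and $P_i-P_{i-1}=y_i(1-P_{i-1})$, so

$$\sum_iy_i-P=\sum_{i\ge2}y_iP_{i-1}.$$

For $i\ge2$, we have $P_i-P_{i-1}\le y_i\le y_1$, and hence $0\le P_i-y_1\le P_{i-1}$. Therefore

$$(P_i-y_1)^2-(P_{i-1}-y_1)^2\le2(P_i-P_{i-1})(P_i-y_1)\le2y_iP_{i-1}.$$

Summing over $i\ge2$ gives $(P-y_1)^2\le2(\sum_iy_i-P)$. ∎

### A.3 Proof of Lemma 8

Assume that $\mathcal S$ is nonempty. Put

$$\xi=1/\lceil3k^2/\varepsilon\rceil,\qquad\eta=\xi\theta/m,\qquad q=km/\xi^2.$$

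All paths below are $a$-paths with $a\in A$. By subadditivity, $F(S),F(Y)\le k\theta$.

**Gates.** For each $a\in A$, scan $e_{i+1},\dots,e_n$ in order. Declare $(e,a)$ a *gate* if the $a$-paths that contain $e$ and no earlier gate of $a$ have total weight at least $\eta$. For a gate $g$, let $\mathcal P_g$ be the set of paths whose first gate is $g$. These sets are disjoint, and each has weight $\omega_g\ge\eta$.

Let $x_S(g)$ be the fraction, by weight, of $\mathcal P_g$ that meets $S$. Let $y_Y(g)$ be the fraction that meets $Y$ at or after $g$. All these quantities can be computed in polynomial time by summing path weights in topological order.

A path in $\mathcal P_g$ consists of a gate-free part from $X$ to the gate, the gate itself, and a continuation that avoids $X$. By acyclicity, the first and last parts can be chosen independently, and the weight of the path factors over them. Edges of $S$ can occur only in the first part. Hence the paths of $\mathcal P_g$ with both properties have weight $\omega_gx_S(g)y_Y(g)$.

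Any other path that meets both $S$ and $Y$ contains an edge $e\in Y$ with no gate at or before it. For each pair $(e,a)$, such paths have weight less than $\eta$, by the scanning rule. Their total weight is at most $km\eta=k\xi\theta$.

**Rounding.** Round $x_S$ and $y_Y$ down to multiples of $\xi$, obtaining $\tilde x_S$ and $\tilde y_Y$. Write $\langle x,y\rangle=\sum_g\omega_gx(g)y(g)$.

Both $\sum_g\omega_gx_S(g)$ and $\sum_g\omega_gy_Y(g)$ are at most $k\theta$. Thus rounding lowers the inner product by at most $2k\xi\theta$, and each rounded vector has at most $k\theta/(\eta\xi)=q$ nonzero entries. The paths that meet both sets have weight $F(S)+F(Y)-F(S\cup Y)$, so

$$0\le F(S)+F(Y)-F(S\cup Y)-\langle\tilde x_S,\tilde y_Y\rangle\le3k\xi\theta\le\varepsilon\theta/k.\tag{7}$$

It is therefore enough for $\mathcal S'$ to contain, for each $Y$, a maximizer of $F(S)-\langle\tilde x_S,\tilde y_Y\rangle$ over $\mathcal S$.

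**Search tree.** Build a tree of depth at most $q$ whose nodes are vectors $\pi$ indexed by gates. The root is the zero vector. At node $\pi$, select $S_\pi\in\mathcal S$ maximizing $F(S)-\langle\tilde x_S,\pi\rangle$. The children of $\pi$ are obtained by choosing a gate $g$ with $\tilde x_{S_\pi}(g)>0$ and $\pi(g)=0$, and setting $\pi(g)$ to one of $\xi,2\xi,\dots,1$.

Let $\mathcal S'$ consist of all selected sets. The tree has at most $T=(1+q/\xi)^q$ nodes, which gives the size and time bounds.

Given $Y$, descend from the root. While some gate has $\tilde x_{S_\pi}(g)>0$ and $\pi(g)=0<\tilde y_Y(g)$, move to the child that sets $\pi(g)=\tilde y_Y(g)$. This stops within $q$ steps. At the final node, $\pi\le\tilde y_Y$, with equality on the support of $\tilde x_{S_\pi}$. Thus, for every $S\in\mathcal S$,

$$F(S_\pi)-\langle\tilde x_{S_\pi},\tilde y_Y\rangle=F(S_\pi)-\langle\tilde x_{S_\pi},\pi\rangle\ge F(S)-\langle\tilde x_S,\pi\rangle\ge F(S)-\langle\tilde x_S,\tilde y_Y\rangle.$$

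Applying (7) to $S_\pi$ and to $S$ completes the proof. ∎

## References

[1] S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 1998.

[2] A. Badanidiyuru, R. Kleinberg and H. Lee. Approximating low-dimensional coverage problems. *SoCG*, 2012.

[3] M. Bafna, Karthik C. S. and D. Minzer. Near optimal constant inapproximability under ETH for fundamental problems in parameterized complexity. *STOC*, 2025.

[4] G. Calinescu, C. Chekuri, M. Pál and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.*, 2011.

[5] V. Cohen-Addad, A. Gupta, A. Kumar, E. Lee and J. Li. Tight FPT approximations for k-median and k-means. *ICALP*, 2019.

[6] U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 1998.

[7] A. Goyal, F. Bonchi and L. V. S. Lakshmanan. A data-based approach to social influence maximization. *PVLDB*, 2011.

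[8] V. Guruswami, B. Lin, X. Ren, Y. Sun and K. Wu. Almost optimal time lower bound for approximating parameterized clique, CSP, and more, under ETH. arXiv:2404.08870, 2024.

[9] A. Gutfraind and K. Ahmadizadeh. Markovian network interdiction and the four color theorem. Preprint, 2009.

[10] A. Gutfraind, A. Hagberg and F. Pan. Optimal interdiction of unreactive Markovian evaders. arXiv:0903.0173, 2009.

[11] E. Halperin and R. Krauthgamer. Polylogarithmic inapproximability. *STOC*, 2003.

[12] E. B. Khalil, B. Dilkina and L. Song. Scalable diffusion-aware optimization of network topology. *KDD*, 2014.

[13] P. Liu and B. Tao. Algorithms and complexity of influence maximization on directed acyclic graphs. arXiv:2606.00585, 2026.

[14] P. Manurangsi. Tight running time lower bounds for strong inapproximability of maximum k-coverage, unique set cover and related problems (via t-wise agreement testing theorem). *SODA*, 2020.

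[15] S. Medya, A. Silva and A. Singh. Influence minimization under budget and matroid constraints: Extended version. arXiv:1901.02156, 2019.

[16] B. Monien. How to find long paths efficiently. *Annals of Discrete Mathematics*, 1985.

[17] G. L. Nemhauser, L. A. Wolsey and M. L. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 1978.

[18] A. Rao. Parallel repetition in projection games and a concentration bound. *SIAM J. Comput.*, 2011.

[19] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 1998.

[20] G. Schoenebeck and B. Tao. Influence maximization on undirected graphs: Towards closing the (1−1/e) gap. *EC*, 2019.

[21] J. Vondrák. Submodularity and curvature: The optimal algorithm. *RIMS Kôkyûroku Bessatsu*, 2010.
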